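# Releasing functions of bounded sensitivity under pure differential privacy: the worst-case exponent of $1/\epsilon$ is $3/4$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a map that sends a sample of size $m$ to a function in a reproducing kernel Hilbert space whose kernel is bounded by one. Suppose that replacing one sample point moves the function by at most $\Delta$ in norm. We study the release of the whole function under pure $\epsilon$-differential privacy, $0<\epsilon\le1$, and measure the expected error at the worst evaluation point. In the worst case over maps, kernels and sample spaces, the optimal error is
$$\Delta\min\{m,\ \sqrt m\,\epsilon^{-3/4}\}$$
up to a factor $O(\log^{1/4}(e/\epsilon))$. For averages, and for strongly convex regularized risk minimizers with a Lipschitz loss, the exponent is only $1/2$. The result extends, up to logarithms, to perturbation bounds that grow regularly between a square-root and a linear function of the number of replaced points. We also find, up to a logarithm and for large $m$, the level below which every concentrated differentially private algorithm is statistically close to a pure one. No computational efficiency is claimed.

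**Keywords:** differential privacy; output perturbation; reproducing kernel Hilbert space; sensitivity; minimax error; covering graph

## 1 Introduction

The oldest way to make a computation private is to bound how far one individual can move its result, and then to add noise of a matching size (Dwork *et al.* 2006 [1]). In learning theory the result is a function, and the bound is usually proved in the norm of a reproducing kernel Hilbert space (Bousquet and Elisseeff 2002 [2]). This paper asks what such a bound is worth when the whole function is to be published.

Let $Z$ be a set. For $\mathbf z,\mathbf z'\in Z^m$, write $d(\mathbf z,\mathbf z')$ for the number of positions at which they differ.

**Definition 1** A randomized algorithm $\mathcal A$ on $Z^m$ is *$\epsilon$-differentially private* ($\epsilon$-DP, or purely private) if
$$\Pr\{\mathcal A(\mathbf z)\in\mathcal O\}\le e^\epsilon\Pr\{\mathcal A(\mathbf z')\in\mathcal O\}$$
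for all measurable $\mathcal O$ whenever $d(\mathbf z,\mathbf z')=1$.

We always take $0<\epsilon\le1$. The letters $c,C$ denote positive absolute constants, and $\log$ is the natural logarithm.

Let $K$ be a Mercer kernel on a compact metric space $X$, let $\mathcal H_K$ be its Hilbert space, and put $\kappa=\sup_x\sqrt{K(x,x)}$. A map $\mathbf z\mapsto f_{\mathbf z}\in\mathcal H_K$ has *sensitivity* $\Delta$ if $\|f_{\mathbf z}-f_{\mathbf z'}\|_K\le\Delta$ whenever $d(\mathbf z,\mathbf z')=1$. An algorithm releasing $f$ may output any function on $X$, and its error is
$$\operatorname{err}(\mathcal A,f)=\sup_{\mathbf z\in Z^m}\ \sup_{x\in X}\ \mathbb E\,\big|\mathcal A(\mathbf z)(x)-f_{\mathbf z}(x)\big| .$$
This quantity controls the increase in risk for every Lipschitz loss and every test distribution.

Nie and Wang 2017 [3] proved two perturbation bounds for convex risk minimization and proposed adding one scalar Laplace variable to $f_{\mathbf z}$, which gives error of order $\kappa\Delta/\epsilon$. Such noise protects a single evaluation, as in the private prediction model of Dwork and Feldman 2018 [4]. It does not protect the function, because the differences $f_{\mathbf z}(x)-f_{\mathbf z}(x')$ are released exactly.

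Under $(\epsilon,\delta)$-privacy, Gaussian process noise does protect the function, with error $O(\kappa\Delta\sqrt{\log(2/\delta)}/\epsilon)$ (Hall *et al.* 2013 [5]). Under pure privacy, no infinite-dimensional elliptical noise works (Reimherr and Awan 2019 [6]).

Several pure algorithms exploit additional structure. Chaudhuri *et al.* 2011 [7] and Rubinstein *et al.* 2012 [8] work in finite dimension or with random features. For averages such as Gaussian kernel density estimates, random features give error of order $\Delta\sqrt{m/\epsilon}$ (Wagner *et al.* 2023 [9]; see also Nikolov 2023 [10]). The conversion from approximate to pure privacy of Lin *et al.* 2025 [11] pays for the dimension of the output, and the query release bounds of Fitzsimons 2026 [12] depend on $|Z|$. For a general map, we know of no earlier bound that is free of both and improves on the trivial $\kappa\Delta m$.

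Lower bounds for pure privacy usually come from packing (Hardt and Talwar 2010 [13]). De 2012 [14] used this approach to separate general queries of small coordinatewise sensitivity from counting queries. In our setting, the standard group privacy argument gives the order $\Delta\sqrt{m/\epsilon}$.

We show that the true exponent is different. For $\kappa=1$, the worst-case optimal error lies between
$$c\,\Delta\min\{m,\ \sqrt m\,\epsilon^{-3/4}\}\qquad\text{and}\qquad C\,\Delta\min\{m,\ \sqrt m\,\epsilon^{-3/4}\log^{1/4}(e/\epsilon)\}.$$
Thus, for $\Delta=1/m$, a small error $\alpha$ requires about $\alpha^{-2}\epsilon^{-3/2}$ sample points in the worst case, while $\alpha^{-2}\epsilon^{-1}$ suffice for averages. Theorem 3 states this result, together with its extension to slower growth of the perturbation.

The main tool is Theorem 1, which simulates any connected graph of degree at most $2^k$ by changes of $k$ sample points while keeping the sensitivity small on all of $Z^m$. Section 3 constructs the algorithm, Section 4 proves the lower bounds, and Section 5 gives two applications.

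## 2 Perturbation analysis for groups of sample points

We need to describe how a map reacts when several points are replaced.

**Definition 2** A *modulus* is a positive sequence $\omega(1),\dots,\omega(m)$ such that $\omega(j)/j$ is nonincreasing and $\omega(j)/\sqrt j$ is nondecreasing. We put $R=\omega(m)$, $\omega(0)=0$, and $\omega(j)=R$ for $j>m$. A map $f$ *obeys* $\omega$ if
$$\|f_{\mathbf z}-f_{\mathbf z'}\|_K\le\omega\big(d(\mathbf z,\mathbf z')\big)\qquad\text{for all }\mathbf z,\mathbf z'\in Z^m .$$

Sensitivity $\Delta$ is the case $\omega(j)=\Delta j$. The two extreme rates of growth correspond to the two bounds of [3]. Let $L(\cdot,y)$ be convex and real-valued, let $\Omega$ be continuous and $\gamma$-strongly convex on $\mathcal H_K$, and for $\lambda>0$ let
$$f_{\mathbf z}=\arg\min_{f\in\mathcal H_K}\ \frac1m\sum_{i=1}^mL\big(f(x_i),y_i\big)+\lambda\Omega(f).\tag{1}$$

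**Proposition 1** (after [2, 3])

(a) *If $L(\cdot,y)$ is $C_L$-Lipschitz for all $y$, then* (1) *has sensitivity $2\kappa C_L/(\lambda\gamma m)$.*

(b) *If $0\le L(f_{\mathbf z}(x),y)\le B$ for all $\mathbf z,x,y$, then* (1) *obeys $\omega(j)=\sqrt{2Bj/(\lambda\gamma m)}$.*

*Proof* Adding the strong convexity inequalities at the two minimizers gives
$$\lambda\gamma\|f_{\mathbf z}-f_{\mathbf z'}\|_K^2\le\frac1m\sum_{i:z_i\ne z_i'}\Big[L(f_{\mathbf z'}(x_i),y_i)-L(f_{\mathbf z}(x_i),y_i)+L(f_{\mathbf z}(x'_i),y'_i)-L(f_{\mathbf z'}(x'_i),y'_i)\Big].$$
Each bracket is at most $2\kappa C_L\|f_{\mathbf z}-f_{\mathbf z'}\|_K$ in case (a), and at most $2B$ in case (b). □

The next result shows how rich the class of all maps obeying $\omega$ is.

**Theorem 1** *Let $\omega$ be a modulus and $k$ an integer with $1\le k\le2^{-10}m$. Let $G$ be a finite connected graph with degrees at most $2^k$ and path metric $d_G$. Suppose that $w$ maps its vertices into $\mathcal H_K$ with*
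$$\|w(v)\|_K\le R,\qquad\|w(u)-w(v)\|_K\le\omega\big(k\,d_G(u,v)\big).\tag{2}$$
*Then there are a finite set $Z$, a map $f:Z^m\to\mathcal H_K$ obeying $2^{17}\omega$, and a random sample $S_v\in Z^m$ for each vertex $v$, such that:*

(i) *$f_{S_v}=w(v)$ always;*

(ii) *for adjacent $u,v$, the samples $S_u,S_v$ can be coupled so that $d(S_u,S_v)\le k$.*

*Proof* There are five steps.

(1) *Removing short cycles.* Let $E$ be the edge set of $G$. Form a graph on the pairs $(v,A)$ with $A\subseteq E$, by joining $(u,A)$ to $(v,A\triangle\{e\})$ for every edge $e=uv$. Its projection to $G$ is a covering. In particular, degrees are unchanged, and the edges above $uv$ form a perfect matching between the fibres of $u$ and $v$.

A cycle in the cover projects to a closed non-backtracking walk that uses every edge an even number of times. The edges of this walk contain a cycle of $G$, so the girth at least doubles. Repeat the construction until there is no cycle with at most $4m$ edges, and keep one connected component. This component still covers $G$.

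Composing $w$ with the projection preserves (2). If the theorem holds for the cover, then it holds for $G$: choose a uniform point in the fibre of $v$, take its sample, and use the matchings to obtain the coupling. We may therefore assume that $G$ has no cycle with at most $4m$ edges.

(2) *Assigning positions to edges.* Put $s_0=\lfloor2^{-10}m/k\rfloor\ge1$ and $M=ks_0/2$, so that $2^{-12}m\le M\le m$. We claim that there are sets $J_e\subseteq\{1,\dots,m\}$ with $|J_e|\le k$ such that every simple path $P$ with $s$ edges satisfies
$$\Big|\bigcup_{e\in P}J_e\Big|\ge\min\{sk/2,\ M\}.\tag{3}$$
By passing to a subpath, it suffices to treat $s\le s_0$.

Independently for each edge, let $J_e$ be the set of values of $k$ independent uniform draws from $\{1,\dots,m\}$. Along $P$, each of the $sk$ draws repeats an earlier one with conditional probability at most $2^{-10}$. If (3) fails, at least $sk/2$ draws are repeats. This has probability at most $2^{sk}2^{-5sk}=16^{-sk}$.

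By the Lovász local lemma [15], all failures can be avoided if there are numbers $x_P\in[0,1)$ with
$$\Pr\{P\text{ fails}\}\le x_P\prod_{P'}(1-x_{P'}),$$
where $P'$ runs over the other paths sharing an edge with $P$. Take $x_P=8^{-sk}$. An edge lies on at most $s2^{k(s-1)}$ paths with $s$ edges, so
$$\sum_{P'\ni e}x_{P'}\le\frac12\sum_{s\ge1}s4^{-s}<\frac12 .$$
The product is therefore at least $2^{-s}$. Since $16^{-sk}\le8^{-sk}2^{-s}$, the claim follows.

(3) *Encoding vertices.* Fix a vertex $v_0$. Let $\mathcal C_v$ be the family of edge sets $A\subseteq E$ whose set of odd-degree vertices is $\{v\}\triangle\{v_0\}$. It is nonempty because $G$ is connected. For $A\in\mathcal C_v$ write $v(A)=v$.

Let $Z$ be the power set of $E$, and define a sample $\mathbf z(A)$ by
$$\mathbf z(A)_i=\{e\in A:\ i\in J_e\},\qquad i=1,\dots,m .$$
Then
$$d\big(\mathbf z(A),\mathbf z(A')\big)=\Big|\bigcup_{e\in A\triangle A'}J_e\Big| .$$
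Let $S_v=\mathbf z(A)$ with $A$ uniform in $\mathcal C_v$. For an edge $e=uv$, the map $A\mapsto A\triangle\{e\}$ is a bijection from $\mathcal C_u$ to $\mathcal C_v$ that changes at most $k$ positions. This proves (ii).

Let $\Gamma$ be the metric space obtained from $G$ by making each edge a segment of length $k/2$, and put $\bar d=\min\{d_\Gamma,M\}$. If $v(A)\ne v(A')$, these are the only two odd-degree vertices of $A\triangle A'$, which therefore contains a path between them. By (3),
$$\bar d\big(v(A),v(A')\big)\le d\big(\mathbf z(A),\mathbf z(A')\big).\tag{4}$$

(4) *Decoding nearby samples.* In this step $A$ ranges over $\bigcup_v\mathcal C_v$. For any $\mathbf z\in Z^m$ and $\xi\in\Gamma$, define
$$t(\mathbf z)=\min_Ad\big(\mathbf z,\mathbf z(A)\big),\qquad h_{\mathbf z}(\xi)=\max_A\Big\{\bar d\big(\xi,v(A)\big)-2d\big(\mathbf z,\mathbf z(A)\big)\Big\}.$$
Clearly
$$|h_{\mathbf z}(\xi)-h_{\mathbf z'}(\xi)|\le2d(\mathbf z,\mathbf z').\tag{5}$$

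Put $r=M/10$, and suppose that $t=t(\mathbf z)<r$. Write $d_A=d(\mathbf z,\mathbf z(A))$, choose $A_0$ with $d_{A_0}=t$, and let $p=v(A_0)$. By (4), we have $\bar d(v(A),p)\le d_A+t$ for all $A$. If $d_A>3t$, then
$$\bar d(\xi,v(A))-2d_A\le\bar d(\xi,p)+t-d_A<\bar d(\xi,p)-2t ,$$
so $A$ can be dropped from the maximum. Every remaining $A$ has $d_\Gamma(v(A),p)\le4t<4r$.

Let $T$ be the closed ball of radius $5r$ about $p$. All cycles of $\Gamma$ are longer than $2m\ge20r$. Hence $T$ is a tree and contains the geodesic between any two of its points. For $\xi\in T$, the distances to the remaining vertices $v(A)$ are below $9r<M$, so the truncation in $\bar d$ is inactive.

It follows that, along every geodesic in $T$, the function $h_{\mathbf z}$ is convex and piecewise linear with slopes $\pm1$. Let $\xi_{\mathbf z}$ minimize it on $T$. On a geodesic leaving $\xi_{\mathbf z}$, the first slope must be $+1$, and by convexity so must all later slopes. Thus
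$$h_{\mathbf z}(\xi)=h_{\mathbf z}(\xi_{\mathbf z})+d_\Gamma(\xi,\xi_{\mathbf z})\qquad(\xi\in T).\tag{6}$$
Moreover, $h_{\mathbf z}(p)\le\max_A(t-d_A)=0$, and $h_{\mathbf z}(\xi)\ge d_\Gamma(\xi,p)-2t$ on $T$. Therefore $d_\Gamma(\xi_{\mathbf z},p)\le2t$. In particular, $\xi_{\mathbf z(A)}=v(A)$.

Now suppose that also $t(\mathbf z')<r$, and that $j=d(\mathbf z,\mathbf z')\le r$. By (4), the vertices $p,p'$ chosen for the two samples are within $3r$ of each other. Both $\xi_{\mathbf z}$ and $\xi_{\mathbf z'}$ therefore lie in both balls. By (6) and (5),
$$2d_\Gamma(\xi_{\mathbf z},\xi_{\mathbf z'})=(h_{\mathbf z}-h_{\mathbf z'})(\xi_{\mathbf z'})+(h_{\mathbf z'}-h_{\mathbf z})(\xi_{\mathbf z})\le4j .\tag{7}$$

(5) *The map.* Extend $w$ linearly along the edges of $\Gamma$. Suppose that $d_\Gamma(\xi,\xi')\le2j$ for an integer $j\ge1$. If $j\le k$, then
$$\|w(\xi)-w(\xi')\|_K\le(4j/k)\,\omega(k)\le4\omega(j).$$
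If $j>k$, move both points to their nearest vertices, whose distance in $G$ is at most $4j/k+1\le5j/k$. This gives
$$\|w(\xi)-w(\xi')\|_K\le\omega(k)+\omega(5j)\le6\omega(j).$$

Define
$$f_{\mathbf z}=\begin{cases}\big(1-t(\mathbf z)/r\big)\,w(\xi_{\mathbf z}),&t(\mathbf z)<r,\\0,&t(\mathbf z)\ge r.\end{cases}$$
Property (i) holds by step (4). Let $j=d(\mathbf z,\mathbf z')$, and note that $|t(\mathbf z)-t(\mathbf z')|\le j$. If $j>r$, or if either value of $t$ is at least $r$, then $\|f_{\mathbf z}-f_{\mathbf z'}\|_K\le2Rj/r$. Otherwise (7) gives the bound $Rj/r+6\omega(j)$. Since $r\ge m/40960$ and $Rj/m\le\omega(j)$, both bounds are at most $2^{17}\omega(j)$. □

**Remark 1** The parity covers in steps (1) and (3) are the device that Arzhantseva *et al.* 2012 [16] and Ostrovskii 2012 [17] used to embed graphs of large girth in Hilbert space and in $\ell_1$. Here the code must also fit into only $m$ positions, and it must be decoded with small sensitivity on every sample, whether or not the sample is a codeword. Steps (2), (4) and (5) serve these purposes.

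## 3 Differentially private algorithms

Our algorithm starts from Gaussian output perturbation and corrects its likelihood. Correcting densities by a distance-penalized envelope appears in Borgs *et al.* 2018 [18] and in [12]. To avoid any dependence on $Z$, we consult only samples obtained by erasing points, in the spirit of the local Lipschitz filters of Linder *et al.* 2025 [19]. We also truncate the likelihood first, so that only small erasures have to be controlled. The truncation is what produces the exponent $3/4$.

Let $D_\alpha$ denote the Rényi divergence. We say that an algorithm with output laws $P_{\mathbf z}$, on any measurable space, has *profile* $(\mu_1,\dots,\mu_m)$ if
$$D_\alpha(P_{\mathbf z}\|P_{\mathbf z'})\le\alpha\mu_j^2/2\qquad\text{for all }\alpha>1\text{ whenever }d(\mathbf z,\mathbf z')\le j .$$

**Lemma 1** *Let an algorithm have profile $(\mu_j)$, and let $k\in[1,m]$ be real. Suppose that $\mu_m^2\le\epsilon k/8$ and that $\mu_j^2\le\epsilon j/4$ for $j<k$. Then there is an $\epsilon$-DP algorithm whose output law is, on every sample, within total variation distance*
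$$\eta=2\exp\Big(-\frac{\epsilon^2k^2}{512\mu_m^2}\Big)+2\sum_{1\le j<k}\binom mj\exp\Big(-\frac{\epsilon^2j^2}{128\mu_j^2}\Big)$$
*of the original one.*

*Proof* Fix an element of $Z$. Let $\mathbf z^J$ be $\mathbf z$ with the positions in $J$ overwritten by this element, and let $\mathbf o$ be the fully overwritten sample. The laws are mutually absolutely continuous. Put $p_{\mathbf z}=dP_{\mathbf z}/dP_{\mathbf o}$. All integrals below are with respect to $P_{\mathbf o}$.

If $d(\mathbf z,\mathbf z')\le j$ and $t\ge\mu_j^2$, Markov's inequality with $\alpha=\frac12+t/\mu_j^2$ gives
$$\int(p_{\mathbf z}-e^tp_{\mathbf z'})_+\le P_{\mathbf z}\{p_{\mathbf z}>e^tp_{\mathbf z'}\}\le e^{(\alpha-1)(\alpha\mu_j^2/2-t)}\le e^{-t^2/(8\mu_j^2)} .\tag{8}$$

Let $\theta=\epsilon/4$, and let $\tilde p_{\mathbf z}$ be $p_{\mathbf z}$ clipped to $[e^{-\theta k/2},e^{\theta k/2}]$. With $I,J$ ranging over the subsets of $\{1,\dots,m\}$, define pointwise
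$$r_{\mathbf z}=\min_Ie^{\theta|I|}\tilde p_{\mathbf z^I},\qquad q_{\mathbf z}=\max_Je^{-\theta|J|}r_{\mathbf z^J}.$$
The new algorithm samples from the density $q_{\mathbf z}/\int q_{\mathbf z}$.

*Privacy.* Using the sets $I\cup\{i\}$ in the minimum shows that $r_{\mathbf z}\le e^\theta r_{\mathbf z^{\{i\}}}$. Applying this to each $\mathbf z^J$ gives $q_{\mathbf z}\le e^\theta q_{\mathbf z^{\{i\}}}$. Using the sets $J\cup\{i\}$ in the maximum gives $q_{\mathbf z}\ge e^{-\theta}q_{\mathbf z^{\{i\}}}$.

Two samples that differ only at position $i$ have the same $\mathbf z^{\{i\}}$. Their functions $q$ are therefore within a factor $e^{2\theta}$, and the normalized densities are within a factor $e^{4\theta}=e^\epsilon$.

*Closeness.* From $r_{\mathbf z}\le q_{\mathbf z}\le\max_Je^{-\theta|J|}\tilde p_{\mathbf z^J}$ we obtain
$$|q_{\mathbf z}-\tilde p_{\mathbf z}|\le\sum_{J\neq\emptyset}\Big[(\tilde p_{\mathbf z}-e^{\theta|J|}\tilde p_{\mathbf z^J})_++(\tilde p_{\mathbf z^J}-e^{\theta|J|}\tilde p_{\mathbf z})_+\Big].$$
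The terms with $|J|\ge k$ vanish because of the clipping. In the other terms, replacing $\tilde p$ by $p$ can only increase the positive parts. Indeed, where one clipped density exceeds another, the larger one was not raised by clipping and the smaller one was not lowered. So (8) applies with $t=\theta|J|$.

Since $p_{\mathbf o}=1$, inequality (8) with $t=\theta k/2$, used in both directions, bounds $\int|\tilde p_{\mathbf z}-p_{\mathbf z}|$ by the first term of $\eta$. Hence $\int|q_{\mathbf z}-p_{\mathbf z}|\le\eta$. Normalizing $q_{\mathbf z}$ moves it by $|1-\int q_{\mathbf z}|\le\eta$ in $L^1$, so the total variation distance is at most $\eta$. □

For a modulus $\omega$, define
$$k_*=\min\{j\ge1:\ \omega(j)\ge\sqrt\epsilon\,R\},\qquad\Psi=\frac{R}{\sqrt{\max\{1,\epsilon k_*\}}}.\tag{9}$$
Since $\omega(j)\le R\sqrt{j/m}$ for $j\le m$, we have $\epsilon m\le k_*\le m$. From now on, $\Lambda=\log(e/\epsilon)$.

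**Proposition 2** *In each of the following cases, Lemma* 1 *applies and gives $\eta\le1/(10\epsilon k)$.*

(a) *$k=m\sqrt{\epsilon/\Lambda}\ge1/\epsilon$ and $\mu_j^2=2^{-11}\epsilon k\,j^2/m^2$.*

(b) *$k=k_*\ge2/\epsilon$ and $\mu_j^2=2^{-11}\epsilon k\,\omega(j)^2/\big(R^2\log(em)\big)$.*

*Proof* In both cases $\mu_m^2\le\epsilon k/8$.

(a) Here $\mu_j^2=2^{-11}\epsilon^2j^2/(k\Lambda)$, which is at most $\epsilon j/4$ for $j<k$. Since $\Lambda\le1/\epsilon$, we have $\sum_{j\le k}\binom mj\le(em/k)^k\le e^{k\Lambda}$. Using $\epsilon k\ge1$,
$$\eta\le2e^{-4\epsilon k}+2e^{-15k\Lambda}\le4e^{-4\epsilon k}\le\frac1{10\epsilon k}.$$

(b) For $j<k$ we have $\omega(j)^2/j\le\omega(k-1)^2/(k-1)\le2\epsilon R^2/k$. Hence $\mu_j^2\le2^{-10}\epsilon^2j/\log(em)\le\epsilon j/4$, and
$$\eta\le2(em)^{-8}+2\sum_{j\ge1}(em)^{-7j}\le\frac1{10m}\le\frac1{10\epsilon k}.\qquad\square$$

**Theorem 2** *Let $Z$ be any set and $K$ any Mercer kernel. Every map $f:Z^m\to\mathcal H_K$ obeying a modulus $\omega$ has an $\epsilon$-DP release with*
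$$\operatorname{err}(\mathcal A,f)\le C\kappa\,\Psi\sqrt{\log(em)} .$$
*Every map of sensitivity $\Delta$ has an $\epsilon$-DP release with*
$$\operatorname{err}(\mathcal A,f)\le C\kappa\,\Delta\min\{m,\ \sqrt m\,\epsilon^{-3/4}\Lambda^{1/4}\}.$$

*Proof* The constant output $f_{\mathbf o}$ has error at most $\kappa R$. This proves the first claim if $\epsilon k_*<2$, and the second if $m<\epsilon^{-3/2}\sqrt\Lambda$. Otherwise, use Proposition 2(b) for the first claim and Proposition 2(a) for the second. In these cases $\mu_j=\omega(j)/\sigma$, where, respectively,
$$\sigma^2=\frac{2^{11}R^2\log(em)}{\epsilon k_*},\qquad\sigma^2=\frac{2^{11}R^2}{\epsilon k}=2^{11}\Delta^2m\,\epsilon^{-3/2}\sqrt\Lambda .$$

Take an orthonormal basis $(e_i)$ of the separable space $\mathcal H_K$. Let $P_{\mathbf z}$ be the law of the sequence $\zeta_i=\langle f_{\mathbf z},e_i\rangle_K+\sigma g_i$, where the $g_i$ are independent standard normal variables. Then
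$$D_\alpha(P_{\mathbf z}\|P_{\mathbf z'})=\frac{\alpha\|f_{\mathbf z}-f_{\mathbf z'}\|_K^2}{2\sigma^2},$$
so this family has the required profile.

Draw $\zeta$ from the $\epsilon$-DP algorithm given by Lemma 1. Release the function whose value at $x$ is $\limsup_N\sum_{i\le N}\zeta_ie_i(x)$, clipped to the interval $[f_{\mathbf o}(x)-\kappa R,\ f_{\mathbf o}(x)+\kappa R]$. This step does not use the sample, so it preserves privacy.

The interval contains $f_{\mathbf z}(x)$, so the error never exceeds $2\kappa R$. Under $P_{\mathbf z}$, the series converges almost surely to a normal variable with mean $f_{\mathbf z}(x)$ and variance $\sigma^2K(x,x)$. The expected error under the corrected law is therefore at most $\kappa\sigma+2\kappa R\eta\le2\kappa\sigma$. □

## 4 Error analysis

We now show that Theorem 2 cannot be improved beyond its logarithms. Call a map $f$ *$\tau$-hard* if, for every $\epsilon$-DP algorithm $\mathcal A$, there are $\mathbf z$ and $x$ with
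$$\Pr\big\{|\mathcal A(\mathbf z)(x)-f_{\mathbf z}(x)|\ge\tau\big\}>\tfrac14 .$$
Every $\epsilon$-DP release of such a map has error at least $\tau/4$.

Throughout this section, $X$ is the unit sphere of $\mathbb R^{2n}$ and $K(x,x')=\langle x,x'\rangle$. Thus $\mathcal H_K=\mathbb R^{2n}$ and $\kappa=1$. For an even integer $q\ge2$, let $V$ be uniform on $\mathbb Z_q^n$, and put
$$w(v)=\frac R{2\sqrt n}\Big(\cos\frac{2\pi v_i}q,\ \sin\frac{2\pi v_i}q\Big)_{i=1}^n .$$
Each $w(v)$ has norm $R/2$.

### 4.1 Two bounds on mutual information

Let $F$ be a random function on $X$, jointly distributed with $V$. The first lemma says that an accurate $F$ carries information about $V$. It is a form of the indexing argument from one-way communication complexity [20].

**Lemma 2** *If $I(V;F)\le I_0$ and $8I_0+1\le n$, then there are $v$ and $x$ with*
$$\Pr\Big\{|F(x)-\langle w(v),x\rangle|\ge\frac R{8\sqrt{1+I_0}}\ \Big|\ V=v\Big\}>\frac14 .$$

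*Proof* Suppose not. Let $b=\lfloor8I_0\rfloor+1\le n$, and fix $b$ disjoint blocks of $\lfloor n/b\rfloor\ge n/(2b)$ coordinates. Adding $q/2$ to all coordinates in a block negates that block of $w(v)$. These operations give a free action of $\{\pm1\}^b$ on $\mathbb Z_q^n$.

Let $O$ be the orbit of $V$, and fix a representative $v_O$ of each orbit. Given $O$, the point $V$ is obtained from $v_O$ by a uniform sign vector $Y$. Let $x_i\in X$ be the normalized $i$th block of $w(v_O)$. Then $\langle w(V),x_i\rangle$ has sign $Y_i$ and absolute value at least
$$\frac R{\sqrt{8b}}\ge\frac R{8\sqrt{1+I_0}} .$$
Hence $F(x_i)$ has sign $Y_i$ with probability at least $3/4$. With $H$ the binary entropy, Fano's inequality gives
$$I(V;F)\ge I(Y;F\mid O)\ge b\big(\log2-H(1/4)\big)\ge b/8>I_0 ,$$
a contradiction. □

We use two connected graphs on $\mathbb Z_q^n$.

- In $G_1$, two distinct vertices are adjacent if they have representatives in $\mathbb Z^n$ at Euclidean distance at most $2\sqrt n$. Such a difference has $\ell_1$ norm at most $2n$, so the degree is at most $2^n\binom{3n}n\le2^{4n}$.
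- In $G_2$, we take $q=2$ and an integer $1\le h\le n$. Two distinct vertices are adjacent if they differ in at most $h$ coordinates. The degree is at most $(en/h)^h$.

The next lemma bounds information through concentration of the log-likelihood, an idea used for product distributions by Dwork *et al.* 2015 [21].

**Lemma 3** *Let $Q_v$ be the law of $F$ given $V=v$. Suppose that $Q_u\le e^aQ_v$ for all adjacent $u,v$. Then*
$$I(V;F)\le6a+\frac{a^2q^2}n\quad\text{for }G_1,\qquad I(V;F)\le2a+\frac{a^2n}{2h^2}\quad\text{for }G_2 .$$

*Proof* Let $\bar Q$ be the law of $F$. For $\bar Q$-almost every output, the function $\varphi(v)=\log(dQ_v/d\bar Q)$ changes by at most $a$ along each edge and satisfies $\mathbb Ee^{\varphi(V)}=1$. Jensen's inequality gives
$$\mathbb E\varphi(V)\le0,\qquad\mathbb E\big[e^{\varphi(V)}\varphi(V)\big]\le\log\mathbb Ee^{2\varphi(V)} .$$
The mutual information is the $\bar Q$-average of $\mathbb E[e^{\varphi(V)}\varphi(V)]$, so it suffices to bound $\log\mathbb Ee^{2\varphi(V)}$.

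We use two standard inequalities [22]. The quantity $\log\mathbb Ee^{2(\psi-\mathbb E\psi)}$ is at most $2\ell^2$ if $\psi$ is an $\ell$-Lipschitz function of a standard Gaussian vector. It is at most $n\ell^2/2$ if $\psi$ is a function of $n$ independent variables, each of which can change it by at most $\ell$.

For $G_1$, lift $\varphi$ periodically to $\mathbb Z^n$. Cut the segment between two lattice points into pieces of length at most $\sqrt n$, and round the division points to the lattice. Each point moves by at most $\sqrt n/2$, so consecutive rounded points are within $2\sqrt n$. Therefore
$$|\varphi(u)-\varphi(v)|\le a+a\|u-v\|/\sqrt n .$$
The function
$$\psi(y)=\inf_{u\in\mathbb Z^n}\big\{\varphi(u)+a\|y-u\|/\sqrt n\big\}$$
is $(a/\sqrt n)$-Lipschitz on $\mathbb R^n$ and satisfies $\varphi-a\le\psi\le\varphi$ on $\mathbb Z^n$.

Write $V=\lfloor U\rfloor$, where $U$ is uniform on $[0,q)^n$. Then $\varphi(V)-2a\le\psi(U)\le\varphi(V)+a$, and so $\mathbb E\psi(U)\le a$. The normal distribution function represents $U$ as a $(q/\sqrt{2\pi})$-Lipschitz image of a standard Gaussian vector. Hence
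$$\log\mathbb Ee^{2\varphi(V)}\le4a+2a+\frac{a^2q^2}{\pi n}.$$

For $G_2$, we have $|\varphi(u)-\varphi(v)|\le a+a\,d(u,v)/h$, where $d$ is the Hamming distance. The function $\psi(v)=\min_u\{\varphi(u)+a\,d(u,v)/h\}$ satisfies $\varphi-a\le\psi\le\varphi$ and changes by at most $a/h$ in each coordinate. The second concentration inequality now gives the claim. □

### 4.2 Hard maps

We begin with the familiar bound for averages.

**Proposition 3** *Let $q=2$, $n=\lceil8\epsilon m+1\rceil$ and $Z=\mathbb Z_2^n$. The average $f_{\mathbf z}=\frac1m\sum_iw(z_i)$ obeys $\omega$ and is $R/(8\sqrt{1+\epsilon m})$-hard.*

*Proof* Replacing $j$ points moves the average by at most $Rj/m\le\omega(j)$. For $F=\mathcal A(V,\dots,V)$, group privacy gives $Q_u\le e^{\epsilon m}Q_v$ for all $u,v$. Hence $I(V;F)\le\epsilon m$, and Lemma 2 applies. □

The stronger bounds use the following consequence of Theorem 1. Suppose that $G_1$ or $G_2$, together with $w$ and $k$, satisfies the hypotheses of that theorem, and let $f$ be the resulting map. Then $2^{-17}f$ obeys $\omega$. Given an $\epsilon$-DP algorithm $\mathcal A$, put $F=2^{17}\mathcal A(S_V)$. By property (ii) and group privacy, Lemma 3 applies with $a=\epsilon k$. If it yields $I(V;F)\le I_0$ with $8I_0+1\le n$, then Lemma 2 and property (i) show that
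$$2^{-17}f\ \text{ is }\ \frac{2^{-20}R}{\sqrt{1+I_0}}\text{-hard}.\tag{10}$$

**Proposition 4** *Let $n$ be an integer with $40(1+\epsilon m)\le n\le2^{-12}m$. There is a map into $\mathbb R^{2n}$ of sensitivity $\Delta$ that is $\tau$-hard for*
$$\tau=\frac{c\,\Delta m}{\sqrt{1+\epsilon n+\epsilon^2m^2/n}} .$$

*Proof* Take $\omega(j)=\Delta j$, the graph $G_1$, $k=4n$, and $q=2\lceil\pi m/k\rceil\le7m/k$. The degrees are at most $2^k$, and $k\le2^{-10}m$.

Along an edge, $w$ moves by at most $2\pi R/q\le Rk/m=\omega(k)$. Between vertices at distance $s$, it therefore moves by at most $\min\{R,s\omega(k)\}=\omega(sk)$. This is (2).

Lemma 3 allows $I_0=24\epsilon n+49\epsilon^2m^2/n$. The assumptions give $\epsilon\le2^{-17}$, $\epsilon m\le n/40$ and $n\ge40$, so $8I_0+1\le n$. Now apply (10). □

**Proposition 5** *For every modulus $\omega$, there is a map that obeys $\omega$ and is $c\Psi/\sqrt\Lambda$-hard.*

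*Proof* Let $k=\max\{k_*,\lceil1/\epsilon\rceil\}$. Then $\omega(k)\ge\sqrt\epsilon R$, $\epsilon k\ge1$, and $R/\sqrt{\epsilon k}\ge\Psi/\sqrt2$. If $k>2^{-10}m$, then $1+\epsilon m\le1025\,\epsilon k$, and Proposition 3 suffices.

Otherwise $\epsilon\le k/m\le2^{-10}$. Put $N=\lceil1/\epsilon\rceil$ and $\ell=\log_2(eN)$, so that $\epsilon\ell\le1/40$ and $\ell\le C\Lambda$. Use $G_2$ with
$$h=\lfloor k/\ell\rfloor\ge k/(2\ell),\qquad n=Nh\ge20k .$$
The degrees are at most $(eN)^h\le2^k$. Vertices at distance $s$ differ in at most $sh$ coordinates, so
$$\|w(u)-w(v)\|\le R\min\{1,\sqrt{s/N}\}\le\min\{R,\sqrt s\,\omega(k)\}\le\omega(sk).$$
The last inequality uses the monotonicity of $\omega(j)/\sqrt j$ for $j\le m$. Thus (2) holds.

Lemma 3 gives
$$I(V;F)\le2\epsilon k+\frac{\epsilon^2k^2N}{2h}\le4\epsilon k\ell=:I_0 ,$$
and $8I_0+1\le2k\le n$. Now apply (10). □

### 4.3 Total error bound

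Let $E^*(\omega,\epsilon)$ be the supremum of $\inf_{\mathcal A}\operatorname{err}(\mathcal A,f)$ over all sets $Z$, all Mercer kernels with $\kappa\le1$, and all maps $f$ obeying $\omega$. The infimum is over all $\epsilon$-DP algorithms, which may depend on $f$.

**Theorem 3** *Let $m\ge1$ and $0<\epsilon\le1$.*

(a) *For $\omega(j)=\Delta j$,*
$$c\,\Delta\min\Big\{m,\frac{\sqrt m}{\epsilon^{3/4}}\Big\}\le E^*(\omega,\epsilon)\le C\,\Delta\min\Big\{m,\frac{\sqrt m\,\log^{1/4}(e/\epsilon)}{\epsilon^{3/4}}\Big\}.$$

(b) *For every modulus $\omega$, with $\Psi$ as in* (9),
$$\frac{c\,\Psi}{\sqrt{\log(e/\epsilon)}}\le E^*(\omega,\epsilon)\le C\,\Psi\sqrt{\log(em)} .$$

*Each lower bound is witnessed by a map with a finite sample space and a finite-dimensional linear kernel, which is $\tau$-hard for $\tau$ of the stated order.*

*Proof* The upper bounds are Theorem 2, and the lower bound in (b) is Proposition 5.

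For the lower bound in (a), it suffices to find a map that is $c\Delta m/\sqrt{1+\epsilon^{3/2}m}$-hard. Let $n=\lfloor2^{-12}\sqrt\epsilon\,m\rfloor$. If $n\ge40(1+\epsilon m)$, then $\epsilon n+\epsilon^2m^2/n\le C\epsilon^{3/2}m$, and Proposition 4 gives such a map.

Otherwise $\sqrt\epsilon\,m\le C(1+\epsilon m)$. Multiplying by $\sqrt\epsilon$ gives $\epsilon m\le C(1+\epsilon^{3/2}m)$, so Proposition 3 gives such a map. □

**Remark 2** For $\omega(j)=\Delta j^\beta$ with $\frac12\le\beta\le1$, the quantity $\Psi$ has the order
$$\Delta\min\big\{m^\beta,\ m^{\beta-1/2}\,\epsilon^{-\frac12-\frac1{4\beta}}\big\}.$$
At $\beta=\frac12$, the whole function can be released with error $O(\kappa\Delta\sqrt{\log(em)}/\epsilon)$. This is the error of the scalar mechanism in [3], up to the logarithm. For every $\beta>\frac12$, a power of $m$ is unavoidable in the worst case.

**Remark 3** Pure privacy implies that the relative entropy between the outputs on two samples at distance $j$ is at most $\min\{\epsilon j,\epsilon^2j^2/2\}$. When $\epsilon m\ge1$, Gaussian noise of size $\Delta\sqrt{m/\epsilon}$ satisfies all these inequalities for every map of sensitivity $\Delta$. No argument that uses only these inequalities can therefore prove Theorem 3(a).

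## 5 Applications

### 5.1 From concentrated to pure differential privacy

An algorithm is $\rho$-zCDP if $D_\alpha(P_{\mathbf z}\|P_{\mathbf z'})\le\alpha\rho$ for all $\alpha>1$ and all neighbouring samples. Bun and Steinke 2016 [23] proved that the bound at distance $j$ is then $\alpha\rho j^2$. They also converted zCDP algorithms for vector averages into pure ones with a larger sample. Our results show when a conversion is possible for all algorithms, with the same sample and nearly the same output law.

**Theorem 4** *Let $m\ge\epsilon^{-3/2}\sqrt{\log(e/\epsilon)}$.*

(a) *Suppose that*
$$\rho\le\frac{2^{-12}\epsilon^{3/2}}{m\sqrt{\log(e/\epsilon)}} .$$
*Then every $\rho$-zCDP algorithm on $Z^m$, with any sample space and any output space, is within total variation distance $1/10$ of some $\epsilon$-DP algorithm on all samples.*

(b) *If $\rho\ge C\epsilon^{3/2}/m$, this conclusion fails for some $\rho$-zCDP Gaussian mechanism.*

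*Proof* (a) The algorithm has a profile with $\mu_j^2=2\rho j^2$. This is at most the profile in Proposition 2(a), so that proposition applies.

(b) Take the map of Theorem 3(a) with $\Delta=1$. It is $\tau$-hard for $\tau=c\sqrt m\,\epsilon^{-3/4}$. Adding independent normal noise with standard deviation $\sigma=(2\rho)^{-1/2}$ to each coordinate gives a $\rho$-zCDP algorithm. For $C$ large enough, $2\sigma\le\tau$. Any algorithm within distance $1/10$ of this one then has error at least $\tau$ at a given point with probability at most $0.05+0.1<1/4$. Such an algorithm cannot be $\epsilon$-DP. □

### 5.2 Differentially private convex risk minimization

The minimizers (1) have more structure than their sensitivity records. They can be approximated from a subsample, and this lowers the exponent from $3/4$ to $1/2$.

**Corollary 1** *Let $f$ be the map* (1).

(a) *If $L(\cdot,y)$ is $C_L$-Lipschitz for all $y$, there is an $\epsilon$-DP release with*
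$$\operatorname{err}(\mathcal A,f)\le\frac{C\kappa^2C_L}{\lambda\gamma}\min\Big\{1,\frac1{\sqrt{m\epsilon}}\Big\}.$$
*This order is optimal for the linear SVM with $\lambda\ge1/2$ in sufficiently high dimension.*

(b) *If $0\le L(f_{\mathbf z}(x),y)\le B$ for all $\mathbf z,x,y$, then, with no Lipschitz assumption, there is an $\epsilon$-DP release with*
$$\operatorname{err}(\mathcal A,f)\le\frac{C\kappa}\epsilon\sqrt{\frac{B\log(em)}{\lambda\gamma m}} .$$

*Proof* Part (b) follows from Proposition 1(b) and Theorem 2.

For (a), a constant output suffices if $\epsilon m<2$. Otherwise, draw a subsample $\mathbf s$ of $s=\lfloor\epsilon m/2\rfloor$ points without replacement. Release its minimizer $f_{\mathbf s}$ by Theorem 2, with privacy parameter $1$. Subsampling reduces the privacy parameter to $\log(1+(e-1)s/m)\le\epsilon$ [24]. By Proposition 1(a), the error relative to $f_{\mathbf s}$ is at most $C\kappa^2C_L/(\lambda\gamma\sqrt s)$.

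It remains to compare $f_{\mathbf s}$ with $f_{\mathbf z}$. By optimality, there are subgradients $g_i$ of $f\mapsto L(f(x_i),y_i)$ at $f_{\mathbf z}$ whose mean $\bar g$ satisfies $-\bar g\in\lambda\,\partial\Omega(f_{\mathbf z})$. Each has norm at most $\kappa C_L$. If $\bar g_{\mathbf s}$ is their mean over the subsample, then $\bar g_{\mathbf s}-\bar g$ is a subgradient of the subsample objective at $f_{\mathbf z}$. Strong convexity gives
$$\mathbb E\|f_{\mathbf s}-f_{\mathbf z}\|_K\le\frac{\mathbb E\|\bar g_{\mathbf s}-\bar g\|_K}{\lambda\gamma}\le\frac{\kappa C_L}{\lambda\gamma\sqrt s},$$
which proves the upper bound.

Finally, take the hinge loss, the linear kernel on the unit sphere, $\Omega(f)=\|f\|_K^2$ and $\lambda\ge1/2$. Then $f_{\mathbf z}=(2\lambda m)^{-1}\sum_iy_ix_i$. Indeed, this vector minimizes the objective with the hinge replaced by its lower bound $1-yf(x)$. It has norm at most one, so the two objectives agree there. The average in Proposition 3, with $R=1/\lambda$, is a restriction of this map, and the lower bound follows. □

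## 6 Results and conclusions

We have determined, up to a factor $O(\log^{1/4}(e/\epsilon))$, what a sensitivity bound in a reproducing kernel Hilbert space guarantees under pure differential privacy. The worst-case pointwise error has the order $\Delta\min\{m,\sqrt m\,\epsilon^{-3/4}\}$. The upper and lower bounds meet at groups of about $m\sqrt\epsilon$ sample points. More generally, the decisive group size is the one that can move the function by $\sqrt\epsilon\,\omega(m)$.

This clarifies the roles of the two perturbation bounds in [3]. For fixed parameters and large $m$, the Lipschitz bound is the smaller one for a single replacement. It is the square-root bound, however, that allows the whole function to be released with error $\kappa\omega(1)/\epsilon$, up to a logarithm.

The results have three limitations. First, the algorithm may evaluate the map on exponentially many samples, and its output need not lie in $\mathcal H_K$. Second, the hard maps use very large finite sample spaces and worst-case evaluation points, so they do not give lower bounds on excess risk under the training distribution. Third, the logarithmic gaps in Theorems 3 and 4 remain open.
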